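# A Short Analysis of One-fail Adaptive Contention Resolution in Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many users need a channel that carries one message at a time, they must somehow take turns, possibly without knowing how many they are. The protocol One-fail Adaptive of Fernández Anta, Mosteiro and Muñoz achieves this in a single-hop network without collision detection. They proved that, for a constant parameter $e<\delta\le\sum_{j=1}^5(5/6)^j$, it delivers $k$ simultaneously arriving messages within $2(\delta+1)k+O(\log^2k)$ steps with probability at least $1-2/(1+k)$. We give a short, self-contained proof of this theorem. One potential function and Markov's inequality replace the rounds, sub-rounds, correlation lemmas and Chernoff bounds of the original analysis. The proof works for every constant $\delta>e$.

## 1 Introduction

This paper concerns contention for a shared channel among users who do not know their number. If $m$ users are waiting, each would like to transmit with probability $1/m$, so that about one step in $e$ is successful. A natural strategy is therefore to keep an estimate of $m$ and to correct it according to what is heard on the channel.

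One-fail Adaptive [5] is such a strategy. It raises the estimate after a failed attempt and lowers it after a success, and it interleaves a second rule that serves the last few users. The protocol is simple, but its analysis is not. The difficulty is to show that the estimate does not run far ahead of the number of waiting users, although both change with every success. We show that this follows from a one-step inequality for an exponential function of their difference, provided that the function is capped at the right height.

*Roadmap.* Section 2 fixes the model and the problem, and places our proof among earlier work. Section 3 describes the protocol and states the theorem, which is proved in Section 4. Section 5 lists some open problems.

## 2 Preliminaries

We use the setting of [5]. Throughout, $\log$ is the logarithm to base 2.

*The Model:* The nodes of a single-hop Radio Network share one channel, and time is divided into synchronous *steps*. A node is *active* while it holds a message. A step is a *success* if exactly one node transmits. In that case the message is *delivered*, all other nodes receive it, and the sender ceases to be active. Any other step is a *failure*. Nodes cannot tell a collision from silence, and they have neither labels nor any bound on their number.

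*The Problem:* In *static $k$-selection*, $k$ nodes become active at the same time, and all $k$ messages must be delivered.

*Related Work:* Bender et al. [2] analyzed monotone back-off for simultaneous arrivals. The best of their monotone strategies takes $\Theta(k\log\log k/\log\log\log k)$ steps. Linear time is reached by the sawtooth technique of Greenberg and Leiserson [7]. It is also reached by an adaptive protocol of Fernández Anta and Mosteiro [4], which needs an upper bound on the number of nodes. Fernández Anta, Mosteiro and Muñoz [5] removed that requirement with One-fail Adaptive, whose running time is their main theorem. They also analyzed a sawtooth protocol, by an independent argument that we do not revisit. For later developments see the survey [1].

The analysis in [5] is the closest work to ours, and we know of no other proof of its theorem. (Our comparisons refer to the arXiv version.) It cuts the execution into rounds, according to when the estimate crosses multiples of $300\delta\ln(1+k)$, and cuts a round into five shrinking sub-rounds. Two lemmas, one of which imports inequalities from [4], compare the success probabilities of consecutive steps. A third bounds these probabilities from below. Chernoff bounds are then applied to each sub-round through a correlation argument, and chained over the rounds. The five sub-rounds are the source of the restriction $\delta\le\sum_{j=1}^5(5/6)^j\approx2.99$.

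Our method is the classical one of turning negative drift into a bound on an exponential moment. It was developed by Hajek [8], who applied it to the control of a multiple-access channel; see also Hajek and van Loon [9]. Drift and potential arguments have since been used for other protocols, for example with success/failure feedback [6] and with collision detection [3]. We borrow this idea, but use no theorem from these papers.

*Our Results:* We reprove the main theorem of [5] with the same time bound and the same probability, for every constant $\delta>e$. The new ingredient is the capped potential of Lemma 1. It treats the first $2\lceil(\delta+1)k\rceil$ steps as a whole and replaces all the machinery listed above. The other two ingredients are tidied versions of arguments in [5]: the count of steps that opens the proof of Lemma 1, and the treatment of the last few messages in Lemma 2.

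## 3 One-fail Adaptive

The protocol alternates between two algorithms. In the odd steps, called *AT-steps*, a node transmits with probability $1/x$, where $x$ is its estimate of the number of messages left ($\widetilde\kappa$ in [5]). In the even steps, called *BT-steps*, the probability depends on the number $\sigma$ of messages received so far.

**Algorithm 1.** One-fail Adaptive [5], as run by an active node.

```
x ← δ+1;  σ ← 0
for t = 1, 2, ... do
    if t is odd then transmit with probability 1/x        // AT-step
    else transmit with probability 1/(1+log(σ+1))         // BT-step
    if own message was delivered then stop
    else if a message was received then
        σ ← σ+1;  x ← max{x−δ, δ+1}
    else if t is odd then x ← x+1
```

The pseudocode in [5] adds $1$ to the estimate in every AT-step, and then subtracts $\delta+1$ if a message is received in that step. We have merged these two updates, which does not change the protocol.

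The idea of the analysis is as follows. Let $m$ be the number of messages left, and call $x-m$ the *gap*. A failed AT-step raises the gap by $1$, and a success normally lowers it by $\delta-1$. While $x$ is close to $m$, an AT-step succeeds with probability about $1/e$, so the gap has drift about $1-\delta/e<0$. Hence the gap stays logarithmic until few messages remain. On the other hand, after $(\delta+1)k$ AT-steps the gap is at least $\delta m$ in every execution. So only $O(\log k)$ messages are left at that time, and the BT-steps deliver them.

**Theorem 1.** *For every constant $\delta>e$ and every $k\ge1$, in the model of Section 2, One-fail Adaptive solves static $k$-selection within $2(\delta+1)k+O(\log^2k)$ steps with probability at least $1-2/(1+k)$.*

As in [5], the constant hidden in the $O(\cdot)$ depends on $\delta$.

## 4 Lemmata of the Analysis

All active nodes hold the same values $x$ and $\sigma=k-m$. Let $(m_t,x_t)$ be the state after $t$ steps, so that $(m_0,x_0)=(k,\delta+1)$. One step takes $(m,x)$ to

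$$
(m',x')=\begin{cases}
(m-1,\ \max\{x-\delta,\ \delta+1\}) & \text{after a success,}\\
(m,\ x+1) & \text{after a failed AT-step,}\\
(m,\ x) & \text{after a failed BT-step.}
\end{cases}\tag{1}
$$

We continue to apply (1) once $m=0$, with every step failing. Since $x\ge\delta+1$ always, a success never increases $x$. Therefore the gap grows by at most $1$ in any step.

The first lemma shows that the AT-steps leave few messages.

**Lemma 1.** *Let $\delta>e$ and $N=2\lceil(\delta+1)k\rceil$. There is a constant $C>0$, depending only on $\delta$, such that for every $k\ge2$ we have $m_N\le C\log k$ with probability at least $1-1/(1+k)$.*

*Proof.* By (1), the quantity $x-(\delta+1)m$ never decreases, and it grows by at least $1$ in each AT-step, successful or not. It starts above $-(\delta+1)k$, so in every execution

$$x_N-m_N\ge\delta m_N.\tag{2}$$

Since $\delta>e$, we can fix $0<\varepsilon\le1$ such that $p:=1/(e(1+\varepsilon))>1/\delta$. The function $g(z)=(1-p)z+pz^{1-\delta}$ has $g(1)=1$ and $g'(1)=1-p\delta<0$, so we can also fix $z>1$ with $g(z)\le1$. Put $K=z^{2\delta+1}$ and define the potential

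$$\Phi=z^{\min\{x-m,\ \varepsilon m\}}.$$

We claim that, from any state and in a step of either kind, the new potential satisfies $E[\Phi']\le\Phi+K$.

- If $x-m\ge\varepsilon m$, then $\Phi'\le z^{\varepsilon m'}\le z^{\varepsilon m}=\Phi$.

- If $x-m\le2\delta$, then $\Phi'\le z^{x'-m'}\le z^{2\delta+1}=K$.

- Otherwise $2\delta<x-m<\varepsilon m$. Then $\Phi=z^{x-m}$, while $\Phi'\le z^{x'-m'}$. Also $m\ge1$, so $x>2\delta+1$ and a success lowers the gap by exactly $\delta-1$. Thus a BT-step gives $\Phi'\le\Phi$. Because $m<x<(1+\varepsilon)m$, an AT-step succeeds with probability
$$s=\frac mx\Big(1-\frac1x\Big)^{m-1}\ge\frac1{1+\varepsilon}\Big(1-\frac1x\Big)^{x-1}\ge\frac1{e(1+\varepsilon)}=p.$$
As $z^{1-\delta}<z$, it follows that $E[\Phi']\le\big((1-s)z+sz^{1-\delta}\big)\Phi\le g(z)\Phi\le\Phi$.

This proves the claim. Since $\Phi_0\le z^{\delta+1-k}\le K$, we obtain $E[\Phi_N]\le(N+1)K$. By (2) and $\varepsilon<\delta$, we have $\Phi_N=z^{\varepsilon m_N}$. So by Markov's inequality, with probability at least $1-1/(1+k)$,

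$$m_N\le\frac1\varepsilon\log_z\big((1+k)(N+1)K\big)=O(\log k).\qquad\square$$

The second lemma shows that the BT-steps finish the job.

**Lemma 2.** *Let $C>0$ and $k\ge4$ satisfy $C\log k\le k/2$. From any state with $m\le C\log k$, all messages are delivered within the next $B=\lceil4^{C+1}\log k\,\ln(1+k)\rceil$ BT-steps with probability at least $1-1/(1+k)$.*

*Proof.* Fix an active node. As long as it stays active, $k/2\le\sigma+1\le k$. Hence the transmission probability $q$ in a BT-step satisfies

$$\frac1{2\log k}\le q\le\frac1{\log k}\le\frac12.$$

By convexity, $4^{-q}\le1-q$ on $[0,1/2]$. So in each BT-step, whatever happened before, the node delivers its message with probability

$$q(1-q)^{m-1}\ge q\,4^{-qm}\ge\frac{4^{-C}}{2\log k}.$$

It is therefore still active after $B$ BT-steps with probability at most $\exp\big(-4^{-C}B/(2\log k)\big)\le(1+k)^{-2}$. A union bound over at most $k$ nodes completes the proof. $\square$

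*Proof of Theorem 1.* Take $C$ from Lemma 1. For all $k$ above a constant depending on $\delta$, the conditions of Lemma 2 hold. The two lemmas then show that, with probability at least $1-2/(1+k)$, all messages are delivered within $N+2B=2(\delta+1)k+O(\log^2k)$ steps.

Finitely many values of $k$ remain, and for $k=1$ the statement is vacuous. In the $j$-th AT-step we have $2\le x\le\delta+j$, so this step succeeds with probability at least $2^{-k}/(\delta+j)$ if any message is left. These bounds have a divergent sum, so the running time is finite almost surely. For each remaining $k\ge2$, it is thus below some finite bound with probability at least $1-2/(1+k)$. These finitely many bounds are absorbed in the term $O(\log^2k)$. $\square$

## 5 Conclusions and Open Problems

The running time of One-fail Adaptive follows from a deterministic count, a one-step inequality for a capped potential, and a union bound. We have not optimized the constant in the additive term. The one given by our proof grows without bound as $\delta$ approaches $e$, and it would be useful to know its true size. The problem raised in [5], of handling messages that arrive at different times, also lies outside our argument. In that setting the active nodes no longer share one estimate, so a different potential would be needed.
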